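\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Fb}{{\overline F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
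\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Busy period tails beyond regular variation in a multiclass queue with state-dependent arrival rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the busy period of the stable, irreducible multiclass queue of Ernst, Asmussen and Hasenbein, in which Poisson arrival rates depend on the class in service. They found its tail asymptotics for regularly varying service times. We obtain exact asymptotics for asymptotically log-convex service time tails satisfying a smoothness condition and an integrability condition. These include regularly varying tails with finite mean, lognormal tails, Weibull tails of every shape in $(0,1)$, and $\exp(-x/\log^r x)$, in any combination across the classes. Under a stronger integrability condition, the formula conjectured by those authors holds within this family if and only if the tail is square root insensitive. Our theorem also covers exponential tails with a factor of the above kind, provided that an exponentially tilted branching process is subcritical. If that process is critical with finite variance, and service is non-lattice, we show that the busy period tail is asymptotic to $Cx^{-3/2}\e^{-\gamma x}$ and identify $C$.
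\end{abstract}
Keywords: Busy periods; light tails; multiclass queues; multitype branching processes; state-dependent arrival rates; Weibull tails.

\section{Introduction}

Ernst, Asmussen and Hasenbein~\cite{EAH} introduced a single-server queue with $K$ classes in which the class being served determines the arrival rates. Let $B_i$ be the busy period started by a class $i$ job, $F_j$ the class $j$ service time distribution, and $\bM$ the mean offspring matrix. Let $\beta_j$ be the mean work, descendants included, generated by one unit of class $j$ service. Suppose that the queue is stable and that
\begin{equation}\label{ref}
\Fb_j\bigl(x/(1+\beta_j)\bigr)=(c_j+o(1))\Fb(x),\qquad j=1,\dots,K,
\end{equation}
with some $c_j>0$. For $F$ regularly varying with finite mean, it is proved in \cite[Section 6.2]{EAH}, using work of Asmussen and Foss~\cite{AF}, that
\begin{equation}\label{old}
\Prob(B_i>x)\sim d_i\Fb(x),\qquad d_i=\sum_{j=1}^K(\bI-\bM)^{-1}_{ij}c_j .
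\end{equation}
It is conjectured there that \eqref{old} extends to subexponential $F$ which are square root insensitive, meaning that $\Fb(x-\sqrt x)\sim\Fb(x)$. Other heavy tails, and light tails, are left open.

For $K=1$ much more is known. Formula \eqref{old} is due to De Meyer and Teugels~\cite{DT} and was extended by Zwart~\cite{Z}, Jelenkovi\'c and Mom\v{c}ilovi\'c~\cite{JM}, and Baltr\=unas et al.~\cite{BDK}. The threshold $\e^{-\sqrt x}$ appears in Asmussen et al.~\cite{AKS} and Foss and Korshunov~\cite{FK}. For the Cram\'er case, see Palmowski and Rolski~\cite{PR}. The closest work to ours is that of Denisov and Shneer~\cite{DS}, who treat Weibull tails of every shape in $(0,1)$ and light tails with and without Cram\'er's condition. Their argument rests on the Wiener--Hopf factorization of the net input process, which in the multiclass model is not a L\'evy process. The multitype results on tails that we know of concern regular variation (\cite{AF}, Blanchet et al.~\cite{BLWZ}), exponential bounds (Leblanc~\cite{L}), or coefficients of analytic systems of equations (Drmota~\cite{Dr}).

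Our main result, Theorem~\ref{main}, replaces \eqref{old} by a formula that is valid on both sides of the square root threshold. It requires the service time tails to be asymptotically log-convex and to satisfy a smoothness and an integrability condition (Condition~(A) below). It contains the regularly varying theorem of \cite{EAH} and extends to tails as light as $\exp(-x/\log^r x)$. It also applies to tails such as $\exp(-\alpha x-x^\delta)$, $0<\delta<1$, when a tilted offspring matrix is subcritical. For tails satisfying the stronger Condition~(B), which include the lognormal and the Weibull, we deduce the conjecture of \cite{EAH} and its converse. Beyond the threshold, a class that is negligible in \eqref{ref} may determine the whole tail. Theorem~\ref{cramer} treats the case of a critical tilted matrix, assuming finite tilted second moments and non-lattice service. We do not settle the conjecture for irregular subexponential tails.

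Truncation followed by exponential tilting is a classical method for sums of independent variables (see Nagaev~\cite{N} and Rozovskii~\cite{R}). Here the truncation points of all classes are tied to the tilt through one fixed point equation. This places jobs of different classes on a common scale, and the contribution of each class can then be found without comparing its tail with the others.

Section~\ref{s2} recalls the model, and Section~\ref{s3} gives the facts we need about its family tree. Section~\ref{s4} states the tail assumptions and studies the truncated queue. The busy period asymptotics are proved in Section~\ref{s5}, and Section~\ref{s6} concludes.

\section{The queueing model}\label{s2}

One server processes jobs of $K$ classes, one at a time, under a non-idling and work-conserving discipline. While a class $i$ job is in service, class $j$ jobs arrive in a Poisson stream of rate $\lambda_{ij}$. We write $\bL=(\lambda_{ij})$. Service times are independent. A generic class $j$ service time $S_j$ has distribution $F_j$, tail $\Fb_j$, mean $m_j\in(0,\infty)$, and moment generating function $\varphi_j(u)=\Exp\e^{uS_j}$. As in \cite{EAH}, we assume throughout that $\bM=(m_i\lambda_{ij})$ is irreducible and that its spectral radius satisfies $0<\rho(\bM)<1$.

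Vectors are columns, $\be$ is the vector of ones, and inequalities between vectors or matrices are entrywise. The letter $C$ denotes positive constants that may change from line to line.

\section{Branching process connection}\label{s3}

Label potential jobs by their genealogy, so that each label has an $n$th potential child of class $k$ for all $n$ and $k$. To each label $\xi$ of class $j$ attach, independently, a service time $S(\xi)$ with distribution $F_j$ and $K$ Poisson processes with rates $\lambda_{j1},\dots,\lambda_{jK}$. The children of $\xi$ correspond to the points in $[0,S(\xi)]$. The tree of a class $i$ ancestor is a.s.\ finite, and $B_i$ is the sum of its service times \cite[Section 5]{EAH}.

Let $A_\xi(s)$ be the total service time in the subtree rooted at $\xi$ when $S(\xi)$ is replaced by $s$. We write $A_j$ for a generic such process of class $j$. It is a subordinator with drift $1$ and L\'evy measure $\Pi_j=\sum_k\lambda_{jk}\Prob(B_k\in\cdot)$, and $B_j$ is distributed as $A_j(S_j)$.

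\subsection{Exponential moments}

For $\theta\ge0$, write $\Exp\e^{\theta A_j(s)}=\e^{su_j(\theta)}$ with $u_j(\theta)\in[0,\infty]$. Then $\Exp\e^{\theta B_k}=\varphi_k(u_k(\theta))$, and $\bu=\bu(\theta)$ satisfies
\begin{equation}\label{kendall}
u_j=\theta+\sum_{k=1}^K\lambda_{jk}\bigl(\varphi_k(u_k)-1\bigr),\qquad j=1,\dots,K.
\end{equation}
This is the transform equation of \cite[Section 6.1]{EAH}. Cutting the tree at a finite depth shows that $\bu(\theta)$ is the increasing limit of the iterates of the right-hand side, started from $\theta\be$. Hence $\bu(\theta)$ is \emph{minimal}: it lies below every nonnegative vector that satisfies \eqref{kendall} with $\ge$ in place of $=$. Define
\begin{gather*}
\gamma=\sup\{\theta\ge0:\ \bu(\theta)\text{ is finite}\},\qquad \alpha_j=u_j(\gamma),\qquad D_j=\varphi_j'(\alpha_j),\\
\bD=\diag(D_j),\qquad \rho^*=\rho(\bD\bL)=\rho(\bL\bD).
\end{gather*}
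Derivatives at the end of a domain are one-sided. When $\rho^*<1$, we also put
\[
\bN=(\bI-\bD\bL)^{-1},\qquad \bb=(\bI-\bL\bD)^{-1}\be,\qquad
\omega_j=\begin{cases}1,&\gamma=0,\\ \alpha_j/(\gamma b_j),&\gamma>0.\end{cases}
\]
All $N_{ij}$ are positive by irreducibility. If some $F_j$ is heavy-tailed, then
\[
\gamma=0,\quad \ba=\mathbf 0,\quad \rho^*=\rho(\bM)<1,\quad \bN=(\bI-\bM)^{-1},\quad b_j=1+\beta_j,
\]
where $\beta_j=\sum_k\lambda_{jk}\Exp B_k$.

\begin{lemma}\label{basic}
The numbers $\gamma,\alpha_j,D_j$ are finite, and $\rho^*\le1$. If $\rho^*<1$, then $\Exp[B_k\e^{\gamma B_k}]=D_kb_k$ for all $k$, and some $\varphi_j$ is infinite on $(\alpha_j,\infty)$.
\end{lemma}

\begin{proof}
If $\gamma=0$, then $\bD\bL=\bM$, and summing over generations gives $(\Exp B_k)_k=(\bI-\bM)^{-1}\bD\be=\bD\bb$. Let $0\le\theta<\gamma$ and $\bD(\theta)=\diag(\varphi_k'(u_k(\theta)))$. Differentiating \eqref{kendall} gives $\bu'=\be+\bL\bD(\theta)\bu'$, so $\rho(\bL\bD(\theta))<1$. The product of the entries of $\bL\bD(\theta)$ along any cycle is therefore less than $1$. Every class lies on a cycle of positive rates, and $\varphi_k'\ge m_k$ on $[0,\infty)$. It follows that $\bD(\theta)$ is bounded. Hence so is $\bu(\theta)$, and so is $\theta\le u_k(\theta)$. Letting $\theta\uparrow\gamma$ and using $\Exp[B_k\e^{\theta B_k}]=\varphi_k'(u_k)u_k'$ proves all but the last assertion.

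If $\rho^*<1$ and every $\varphi_j$ were finite somewhere beyond $\alpha_j$, then for small $\epsilon>0$ the vector $\ba+\epsilon\bb$ would satisfy \eqref{kendall} with $\ge$ and $\theta=\gamma+\epsilon/2$. This contradicts the definition of $\gamma$.
\end{proof}

In particular, $\rho^*=1$ whenever each $\varphi_j$ has an open domain, as for bounded, gamma or phase-type service times.

\subsection{The tree seen from one job}

Let $R(\xi)$ be the total service time outside the subtree of $\xi$, so that $B_i=R(\xi)+A_\xi(S(\xi))$ for every job $\xi$ in the tree. Let $\cR_{ij}(\dd r)$ be the expected number of class $j$ jobs with $R(\xi)\in\dd r$ when the ancestor has class $i$.

\begin{lemma}\label{spine}
For measurable $f\ge0$, with the sum taken over the class $j$ jobs of the tree,
\begin{equation}\label{mark}
\Exp\sum_\xi f\bigl(R(\xi),S(\xi),A_\xi\bigr)=\int\Exp f(r,S_j,A_j)\,\cR_{ij}(\dd r),
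\end{equation}
where $S_j$ and $A_j$ are independent. If $\bu(\theta)$ is finite, then
\begin{equation}\label{spinetr}
\int\e^{\theta r}\cR_{ij}(\dd r)=\sum_{n\ge0}\Bigl[\bigl(\diag(\varphi_k'(u_k(\theta)))\bL\bigr)^n\Bigr]_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
The presence of $\xi$ in the tree and the value of $R(\xi)$ depend only on labels outside the subtree of $\xi$. This gives \eqref{mark}. Let $G^{(n)}_{ij}$ be the contribution of generation $n$ to the left side of \eqref{spinetr}, so that $G^{(0)}=\bI$. Condition on the ancestor's service time and apply the Mecke formula to the marked Poisson process of its children. This yields $G^{(n+1)}_{ij}=\sum_k\lambda_{ik}\Exp[S_i\e^{u_i(\theta)S_i}]G^{(n)}_{kj}$, and \eqref{spinetr} follows.
\end{proof}

\section{The truncated queue}\label{s4}

\subsection{Tail assumptions}

In this section we assume $\rho^*<1$ and the following condition.

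\medskip\noindent\textbf{Condition (A).} For each $j$ there are a constant $c_j\ge0$ and a concave $C^2$ function $Q_j$ on $[0,\infty)$, with $q_j=Q_j'>0$, such that as $s\to\infty$:
\begin{itemize}
\item[(A1)] $\Fb_j(s)=(c_j+o(1))\,\e^{-\alpha_js-Q_j(s)}$;
\item[(A2)] $q_j(s)\to0$ and $s|q_j'(s)|=O(q_j(s))$;
\item[(A3)] with $p_j(s)=q_j(s/2)+1/s$, the function
\[
g_j(s)=s^2p_j(s)\bigl(\alpha_j+p_j(s)\bigr)\e^{sp_j(s)-Q_j(s)}
\]
is integrable and is $o(1/s)$.
\end{itemize}
Condition (A3) is a variant of Pitman's criterion for subexponentiality~\cite{P}. It is implied by the next condition, which we use only for explicit expansions.

\medskip\noindent\textbf{Condition (B).} $\exp\{sq_j(s/2)-Q_j(s)\}=O(s^{-n})$ for all $j$ and $n$.

\begin{example}\label{ex}
It suffices to specify $Q_j$ for large $s$, since it can then be extended concavely to $[0,\infty)$.

(a) Suppose that $\e^{\alpha_js}\Fb_j(s)$ is regularly varying. Since $D_j<\infty$, its product with $1+\alpha_js$ is integrable, and its index $-r$ is negative. By the smooth variation theorem \cite[Theorem 1.8.2]{BGT}, we may choose $Q_j$ with $c_j=1$, $sq_j(s)\to r$ and $s^2q_j'(s)\to-r$. Then $g_j$ is of the order of the integrable regularly varying function $(1+\alpha_js)\e^{-Q_j(s)}$. Thus (A2) and (A3) hold.

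(b) The following choices satisfy (A2) and (B). For a lognormal tail, $Q(s)$ has order $\log^2s$ and $sq(s/2)=O(\log s)$. For $Q(s)=\varrho s^\delta+r\log s$ with $\varrho>0$, $0<\delta<1$ and $r\in\mathbb R$, we have $sq(s/2)/Q(s)\to\delta2^{1-\delta}<1$. For $Q(s)=s/\log^rs$ with $r>0$, we have
\[
Q(s)-sq(s/2)\sim r(1-\log2)\,s/\log^{r+1}s .
\]
\end{example}

\subsection{A truncated transform equation}

Put $\varphi_j(u;\ell)=\Exp\e^{u(S_j\wedge\ell)}$, with primes denoting derivatives in $u$. The function $p_j$ decreases from $\infty$ to $0$, and $p_j'(s)\le-1/s^2$. We continue $\varphi_j$ beyond $\alpha_j$ by setting
\[
\Psi_j(\alpha_j)=\varphi_j(\alpha_j),\qquad
\Psi_j(u)=\varphi_j\bigl(u;\,p_j^{-1}(u-\alpha_j)\bigr)\quad(u>\alpha_j).
\]

\begin{lemma}\label{mom}
As $\ell\to\infty$ and $u\to\alpha_j$ subject to $0\le u\le\alpha_j+p_j(\ell)$,
\[
\varphi_j(u;\ell)\to\varphi_j(\alpha_j),\qquad \varphi_j'(u;\ell)\to D_j,\qquad p_j(\ell)\varphi_j''(u;\ell)\to0 .
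\]
The difference quotients of $\Psi_j$ tend to $D_j$ as both arguments tend to $\alpha_j$.
\end{lemma}

\begin{proof}
We drop the index $j$. For $s\le\ell$ we have $\e^{us}\Fb(s)\le C\e^{sp(s)-Q(s)}$. Moreover $sp(s)\ge1$ and $u\le\alpha+p(s)$. Hence
\[
(1+us)\e^{us}\Fb(s)\le Cg(s),\qquad p(\ell)s(2+us)\e^{us}\Fb(s)\le Cg(s)\frac{p(\ell)}{p(s)}\le Cg(s).
\]
The three limits follow by dominated convergence from the identity $\Exp f(S\wedge\ell)=f(0)+\int_0^\ell f'(s)\Fb(s)\,\dd s$. In particular, $\Psi$ is continuous at $\alpha$. It is locally Lipschitz on $(\alpha,\infty)$, and with $\ell=p^{-1}(u-\alpha)$,
\[
\Psi'(u)=\varphi'(u;\ell)+u\e^{u\ell}\Fb(\ell)/p'(\ell)\quad\text{a.e.}
\]
The last term has modulus at most $C\ell g(\ell)$, which tends to $0$.
\end{proof}

\begin{lemma}\label{U}
There is $\theta_0>\gamma$ such that for $\theta\in[\gamma,\theta_0]$ the system
\begin{equation}\label{Ueq}
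U_j=\theta+\sum_{k=1}^K\lambda_{jk}\bigl(\Psi_k(U_k)-1\bigr),\qquad j=1,\dots,K,
\end{equation}
has a unique solution $\bU(\theta)\ge\ba$ in a fixed neighborhood of $\ba$. It is continuous, and $\bU(\gamma)=\ba$. The difference quotients of $U_j$ are at least $1$, and they tend to $b_j$ as both arguments tend to $\gamma$.
\end{lemma}

\begin{proof}
Since $\bL\bD\bb=\bb-\be$, there is $\epsilon_0>0$ with $\bL(\bD+\epsilon_0\bI)\bb\le\bb-\be/2$. Choose $\delta>0$ so that the difference quotients of each $\Psi_k$ on $[\alpha_k,\alpha_k+\delta b_k]$ lie in $[0,D_k+\epsilon_0]$. For $\gamma\le\theta\le\gamma+\delta/2$, the right side of \eqref{Ueq} maps the box $[\ba,\ba+\delta\bb]$ into itself. It is a contraction in the norm $\max_j|u_j|/b_j$. Subtracting the equations for $\theta$ and $\theta'$ gives
\[
\bU(\theta)-\bU(\theta')=(\theta-\theta')(\bI-\bL\widetilde\bD)^{-1}\be,
\]
where $\widetilde\bD$ is a diagonal matrix of difference quotients of the $\Psi_k$. Lemma~\ref{mom} now gives the remaining claims.
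\end{proof}

Let $\Theta_j$ be the inverse function of $U_j-\alpha_j$. For $\tau\in[\gamma,\theta_0]$, put
\[
\ell_j(\tau)=p_j^{-1}\bigl(U_j(\tau)-\alpha_j\bigr),\qquad \ell_j(\gamma)=\infty .
\]
This function is continuous and strictly decreasing. We take $\theta_0$ so small that, for all $j$, all $\tau$ and all $v\ne v'$ in the domain of $\Theta_j$,
\begin{equation}\label{small}
\frac{0.9}{b_j}\le\frac{\Theta_j(v)-\Theta_j(v')}{v-v'}\le\frac{1.1}{b_j},\qquad
\varphi_j'\bigl(U_j(\tau);\ell_j(\tau)\bigr)\le D_j+\epsilon_0 .
\end{equation}

The \emph{queue truncated at $\tau$} is built from the same random variables, with every class $j$ service time $S(\xi)$ replaced by $S(\xi)\wedge\ell_j(\tau)$. Its quantities carry a superscript $\tau$. Its tree grows as $\tau$ decreases, and a.s.\ coincides with the original tree once $\tau$ is close enough to $\gamma$. Equation \eqref{kendall} and Lemma~\ref{spine} apply to it. The proof of \eqref{mark} also allows the untruncated $S(\xi)$ as the second argument of $f$.

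\begin{lemma}\label{trunc}
For $\gamma\le\theta\le\tau\le\theta_0$, we have $\bu^\tau(\tau)=\bU(\tau)$ and $\bu^\tau(\theta)\le\bU(\theta)$. For $\tau>\gamma$, the function $\bu^\tau$ is $C^2$ on $[\gamma,\tau]$. As $\tau\downarrow\gamma$, uniformly in $\theta\in[\gamma,\tau]$,
\[
\bu^\tau(\theta)\to\ba,\qquad(\bu^\tau)'(\theta)\to\bb,\qquad(\tau-\gamma)(\bu^\tau)''(\theta)\to\mathbf 0 .
\]
\end{lemma}

\begin{proof}
The vector $\bU(\tau)$ solves \eqref{kendall} for the truncated queue at $\theta=\tau$. By minimality, $\mathbf d=\bU(\tau)-\bu^\tau(\tau)\ge\mathbf 0$. Convexity and \eqref{small} give $\mathbf d\le\bL(\bD+\epsilon_0\bI)\mathbf d$. This matrix has spectral radius less than $1$, so $\mathbf d=\mathbf 0$. Monotonicity of the tree then gives
\[
\bu^\tau(\gamma)\le\bu^\tau(\theta)\le\bu^\theta(\theta)=\bU(\theta).
\]
Both ends tend to $\ba$, the left one by monotone convergence.

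Let $\widetilde\bD=\diag(\varphi_k'(u^\tau_k(\theta);\ell_k(\tau)))$. Then $\widetilde\bD\le\bD+\epsilon_0\bI$, and $\widetilde\bD\to\bD$ by Lemma~\ref{mom}. For $\theta<\tau$, differentiation gives
\[
(\bu^\tau)'=(\bI-\bL\widetilde\bD)^{-1}\be,\qquad
(\bu^\tau)''=(\bI-\bL\widetilde\bD)^{-1}\bL\Bigl(\varphi_k''(u_k^\tau;\ell_k(\tau))\,[(u_k^\tau)']^2\Bigr)_k .
\]
These expressions extend continuously to $\theta=\tau$. Since $\tau-\gamma\le U_k(\tau)-\alpha_k=p_k(\ell_k(\tau))$, Lemma~\ref{mom} yields the last two limits.
\end{proof}

\subsection{Passage times}

Fix $i$ and $j$. For real $z$ and $x$, let
\[
\sigma^\tau(z)=\inf\{s\ge0:A_j^\tau(s)>z\},\qquad
\nu_x^\tau(\dd s)=\int\Prob\bigl(\sigma^\tau(x-r)\in\dd s\bigr)\,\cR^\tau_{ij}(\dd r).
\]
Thus $\nu_x^\tau$ records how much service a class $j$ job needs in order to push the busy period past $x$. Note that $\Prob(A_j^\tau(s)>z)=\Prob(\sigma^\tau(z)<s)$ for $s>0$.

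\begin{lemma}\label{key}
For $\gamma\le\theta\le\tau\le\theta_0$ and $u=u_j^\tau(\theta)$, define the measures
\[
\Gamma_z(\dd s)=\e^{\theta z-us}\,\Prob(\sigma^\tau(z)\in\dd s),\qquad
\widehat\nu_x(\dd s)=\e^{\theta x-us}\,\nu_x^\tau(\dd s).
\]
Their masses are bounded uniformly in all parameters. Let $x\to\infty$ and $\tau\to\gamma$, where $\tau=\gamma$ is allowed and $\theta\in[\gamma,\tau]$ is arbitrary. Then the images of $\Gamma_x$ and $\widehat\nu_x$ under $s\mapsto s/x$ converge weakly to point masses at $1/b_j$ of sizes $\omega_j$ and $N_{ij}\omega_j$, respectively.
\end{lemma}

\begin{proof}
Change measure with the martingale $\e^{\theta A_j^\tau(s)-us}$. Under the new measure $\widetilde\Prob$, the subordinator has drift $1$ and L\'evy measure $\widetilde\Pi(\dd y)=\e^{\theta y}\Pi_j^\tau(\dd y)$. For $z\ge0$, let $O(z)$ be its overshoot above $z$. Since $\sigma^\tau(z)\le z$, optional stopping gives
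\begin{equation}\label{tilt}
\Gamma_z(\dd s)=\widetilde\Exp\bigl[\e^{-\theta O(z)};\ \sigma^\tau(z)\in\dd s\bigr].
\end{equation}
So $\Gamma_z$ has mass at most $1$. The same is true for $z<0$, where $\sigma^\tau(z)=0$.

We now argue along an arbitrary sequence of parameters. The variable $(1+B_k^\tau)\e^{\theta B_k^\tau}$ converges a.s.\ to $(1+B_k)\e^{\gamma B_k}$. The means converge by Lemmas~\ref{basic}, \ref{mom} and \ref{trunc}, so the convergence holds in $L^1$. Also $\Prob(B_k^\tau\ne B_k)\to0$. With $\Pi^*(\dd y)=\e^{\gamma y}\Pi_j(\dd y)$, we conclude that
\[
\Delta:=\int(1+y)\,|\widetilde\Pi-\Pi^*|(\dd y)\to0 .
\]
Let $A^*$ be a subordinator with drift $1$ and L\'evy measure $\Pi^*$. Its mean is $b_j$. Couple it with the tilted subordinator by letting them share jumps of intensity $\widetilde\Pi\wedge\Pi^*$. Both the probability that they differ on $[0,s]$ and their mean distance at time $s$ are then at most $s\Delta$. The law of large numbers for $A^*$ thus gives $\sigma^\tau(x)/x\to1/b_j$ in $\widetilde\Prob$-probability.

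By the renewal theorem for non-lattice subordinators with finite mean \cite{BHS}, the overshoot $O^*(z)$ of $A^*$ converges in law, as $z\to\infty$, to $b_j^{-1}(\delta_0(\dd y)+\Pi^*(y,\infty)\,\dd y)$. Since $\int(1-\e^{-\gamma y})\Pi^*(\dd y)=\alpha_j-\gamma$, it follows that $\Exp\e^{-\gamma O^*(z)}\to\omega_j$. A subordinator with drift $1$ has occupation measure bounded by Lebesgue measure. The compensation formula therefore gives, for all $z\ge0$,
\[
\widetilde\Prob(O(z)>T)\le\int_T^\infty\widetilde\Pi(y,\infty)\,\dd y\le\epsilon(T)+\Delta,\qquad
\epsilon(T)=\int_T^\infty\Pi^*(y,\infty)\,\dd y .
\]
Restart the process at $\sigma^\tau(x-2T)$. If $O(x-2T)\le T$, the distance left to $x$ lies in $[T,2T]$. It is covered within time $2T$, during which the coupling fails with probability at most $2T\Delta$. Hence
\[
\limsup\bigl|\widetilde\Exp\e^{-\theta O(x)}-\omega_j\bigr|\le2\epsilon(T)+\sup_{z\ge T}\bigl|\Exp\e^{-\gamma O^*(z)}-\omega_j\bigr| .
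\]
Letting $T\to\infty$ and using \eqref{tilt} proves the claim for $\Gamma_x$.

Finally, $\widehat\nu_x=\int\Gamma_{x-r}\,\e^{\theta r}\cR_{ij}^\tau(\dd r)$. By \eqref{spinetr}, the mixing measure $\e^{\theta r}\cR^\tau_{ij}(\dd r)$ has mass $(\bI-\widetilde\bD\bL)^{-1}_{ij}$, with $\widetilde\bD$ as in Lemma~\ref{trunc}. This mass is bounded and tends to $N_{ij}$. By Fatou's lemma, the mass on $[0,T]$ has lower limit at least $\int_{[0,T]}\e^{\gamma r}\cR_{ij}(\dd r)$, which increases to $N_{ij}$ with $T$. The mixing measures are thus tight, and the claim for $\widehat\nu_x$ follows.
\end{proof}

\section{Busy period results}\label{s5}

\subsection{Busy period asymptotics when $\rho^*<1$}

The form of the answer can be motivated as follows. A class $j$ job exceeds size $s$ with probability $\Fb_j(s)$. A job of size $s$ then needs $A_j(s)>x$, and the Chernoff bound for this event is $\e^{-\theta x+su_j(\theta)}$. That bound is useless for $\theta>\gamma$, but it remains finite if $u_j$ is replaced by $U_j$. We therefore define
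\begin{equation}\label{H}
H_j(x)=\sup_{\gamma<\theta\le\theta_0}\e^{-\theta x}L_j\bigl(U_j(\theta)-\alpha_j\bigr),\qquad
L_j(v)=\inf_{s\ge0}\e^{vs-Q_j(s)} .
\end{equation}
On $(0,\infty)$ the function $L_j$ is positive, nondecreasing and bounded. Hence $\e^{-\theta x}=o(H_j(x))$ for each $\theta>\gamma$. For large $x$, only values of $\theta$ near $\gamma$ matter in \eqref{H}, and the choice of $\theta_0$ is immaterial.

\begin{theorem}\label{main}
Assume $\rho^*<1$, as is automatic if some $F_j$ is heavy-tailed, and assume Condition {\rm(A)}. Then for each $i$, as $x\to\infty$,
\[
(1+o(1))\sum_{j=1}^KN_{ij}\omega_jc_jH_j(x)\ \le\ \Prob(B_i>x)\ \le\ \sum_{j=1}^K\bigl(N_{ij}\omega_jc_j+o(1)\bigr)H_j(x).
\]
In particular, if all $c_j>0$, or more generally if $H_k=O(\sum_jc_jH_j)$ for all $k$, then
\begin{equation}\label{new}
\Prob(B_i>x)\sim\sum_{j=1}^KN_{ij}\,\omega_j\,c_j\,H_j(x).
\end{equation}
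\end{theorem}

The upper bound requires us to interchange a supremum and an expectation. The next lemma allows this.

\begin{lemma}\label{swap}
Let $Z_x$ be random variables and $I_x$ compact intervals containing $0$. Suppose that $|\log\Exp\e^{\eta Z_x}|\le\epsilon_x(1+\eta^2)$ for $\eta\in I_x$, where $\epsilon_x\to0$. Then $\Exp\sup_{\eta\in I_x}\e^{\eta Z_x-\eta^2/2}\to1$.
\end{lemma}

\begin{proof}
For each integer $n\ne0$, let $\eta_n$ be the point of $I_x$ nearest to $n$. Since $\e^{\eta Z_x}$ is monotone in $\eta$,
\[
1\le\sup_{\eta\in I_x}\e^{\eta Z_x-\eta^2/2}\le1+\sum_{n\ne0}\e^{-(|n|-1)^2/2}\,|\e^{\eta_nZ_x}-1| .
\]
For fixed $n$, expanding the square shows that $\Exp(\e^{\eta_nZ_x/2}-1)^2\to0$. Hence $\Exp|\e^{\eta_nZ_x}-1|\to0$. This expectation is at most $1+\e^{(1+n^2)/4}$ for large $x$, so dominated convergence applies.
\end{proof}

We shall also use an elementary inequality. If $q$ is nonincreasing and $|q'|\le\kappa$ between $y$ and $t$, then
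\begin{equation}\label{quad}
\int_y^t\bigl(q(s)-q(t)\bigr)\dd s\ \ge\ \frac{(q(y)-q(t))^2}{2\kappa}.
\end{equation}
Indeed, $|q(s)-q(t)|\ge|q(y)-q(t)|-\kappa|s-y|$ for $s$ between $y$ and $t$.

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: the lower bound.} Fix $\epsilon\in(0,1)$, and take $T$ so large that $\Fb_j(s)\ge(1-\epsilon)c_j\e^{-\alpha_js-Q_j(s)}$ for all $j$ and $s\ge T$. Of any two jobs, at least one lies outside the subtree of the other. So at most one job satisfies $R(\xi)\le T<S(\xi)$, and \eqref{mark} gives
\[
\Prob(B_i>x)\ge\sum_j\int_{[0,T]}\Prob\bigl(S_j>T,\ A_j(S_j)>x-r\bigr)\,\cR_{ij}(\dd r).
\]
For the $j$th term, choose $\theta=\theta(x)\to\gamma$ attaining the supremum in \eqref{H} up to a factor $1+o(1)$, and truncate at $\tau=\theta$. We have $A_j\ge A_j^\theta$ and $u_j^\theta(\theta)=U_j(\theta)$. The integrand is therefore at least
\[
\Exp\Fb_j\bigl(\sigma^\theta(x-r)\vee T\bigr)\ge(1-\epsilon)c_j\,L_j\bigl(U_j(\theta)-\alpha_j\bigr)\,\e^{-\theta(x-r)}\,\Gamma_{x-r}(T,\infty).
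\]
By Lemma~\ref{key} and Fatou's lemma, the $j$th term divided by $H_j(x)$ has lower limit at least $(1-\epsilon)c_j\omega_j\int_{[0,T]}\e^{\gamma r}\cR_{ij}(\dd r)$. Now let $T\to\infty$ and $\epsilon\to0$.

\emph{Step 2: a common scale for the jobs.} Give a class $k$ job with $S(\xi)>\ell_k(\theta_0)$ the \emph{level} $\ell_k^{-1}(S(\xi))\in(\gamma,\theta_0)$. Other jobs have no level. If no job has a level, then $B_i=B_i^{\theta_0}$. This case is negligible, because $\Prob(B_i^{\theta_0}>x)\le C\e^{-\theta_0x}=o(H_1(x))$.

For an interval $J$, let $P_j(J)$ be the probability that $B_i>x$ and that some job of smallest level has class $j$ and service time in $J$. If $J\subset(0,\ell_j(\tau)]$, then on this event all levels are at least $\tau$, so truncation at $\tau$ leaves the tree unchanged. By \eqref{mark},
\begin{equation}\label{block}
P_j(J)\le\int_J\nu_x^\tau[0,s)\,F_j(\dd s).
\end{equation}
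It suffices to prove $P_j((0,\infty))\le(N_{ij}\omega_jc_j+o(1))H_j(x)$ for each $j$. We fix $j$, drop it as an index, and put
\[
a=\frac{2x}{3b},\qquad\text{so that}\qquad \frac xb=\frac{3a}2 .
\]
By concavity, $\log L(q(z))=zq(z)-Q(z)$. Since $q(z)\le p(z)$, this gives
\begin{equation}\label{Hlow}
\log H(x)\ge zq(z)-Q(z)-x\Theta(q(z)),\qquad z\ge\ell(\theta_0).
\end{equation}

\emph{Step 3: service times up to $a$.} Let $z=2^{-n}a$ with $n\ge0$. We may assume $z>\ell(\theta_0)$, as otherwise $P((z/2,z])=0$. Take $\theta=\tau=\Theta(p(z))$, so that $\ell(\tau)=z$ and $u:=u^\tau(\tau)=\alpha+p(z)$. The function $s\mapsto sp(z)-Q(s)$ increases on $[z/2,z]$. Therefore
\[
\Fb\bigl(t\vee(z/2)\bigr)\le C\e^{zp(z)-Q(z)}\e^{-ut},\qquad 0\le t\le z .
\]
By \eqref{block} and Fubini's theorem,
\[
P((z/2,z])\le C\exp\{zp(z)-Q(z)-x\Theta(p(z))\}\ \widehat\nu_x[0,a].
\]
By \eqref{Hlow}, \eqref{small} and $p(z)-q(z)\ge1/z$, the exponent minus $\log H(x)$ is at most
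\[
\bigl(p(z)-q(z)\bigr)(z-1.35a)\le-0.35\cdot2^n .
\]
By Lemma~\ref{key}, the factor $\widehat\nu_x[0,a]$ is uniformly bounded and tends to $0$ for each fixed $n$. Summing over $n$ gives $P((0,a])=o(H(x))$.

\emph{Step 4: service times above $2a$.} From now on, $\tau$ is defined by $\ell(\tau)=2a$. By \eqref{Hlow} and \eqref{small},
\[
\log H(x)\ge-\gamma x-Q(2a)+q(2a)(2a-1.65a)\ge-\gamma x-Q(2a).
\]
Apply \eqref{block} to $(2a,\infty)$ with the untruncated measure $\nu_x^\gamma$. If $\gamma>0$, then $\alpha>0$, and Lemma~\ref{key} gives
\[
P((2a,\infty))\le C\e^{-\gamma x-Q(2a)}\int\e^{-\alpha(2a-t)^+}\e^{\gamma x-\alpha t}\,\nu_x^\gamma(\dd t)=o(H(x)).
\]
If $\gamma=0$, then $P((2a,\infty))\le N_{ij}\Fb(2a)$ and $\Fb(2a)\le CH(x)$. Lemma~\ref{key} with $\theta=0$ also gives $\nu_x^\tau[0,2a]\to N_{ij}$. In both cases,
\[
P((2a,\infty))\le\int_{(2a,\infty)}\nu_x^\tau[0,s)\,F(\dd s)+o(H(x)).
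\]
Adding \eqref{block} for $(a,2a]$, we obtain
\begin{equation}\label{central}
P((a,\infty))\le\int\Fb(t\vee a)\,\nu_x^\tau(\dd t)+o(H(x)).
\end{equation}

\emph{Step 5: the main term.} We have $u^\tau(\gamma)\le\alpha$ and $u^\tau(\tau)=\alpha+p(2a)$. So the equation $u^\tau(\Phi(v))=\alpha+v$ defines a $C^2$ function $\Phi:[0,p(2a)]\to[\gamma,\tau]$. By (A2), $|q'|\le\kappa:=Cq(a)/a$ on $[a,\infty)$. Moreover, $x\kappa\le Cp(2a)\le C(\tau-\gamma)$ by \eqref{small}. Lemma~\ref{trunc} then shows that
\begin{equation}\label{Phi}
\sup|\Phi'-1/b|\to0,\qquad x\kappa\sup|\Phi''|\to0 .
\end{equation}
For large $x$, the intermediate value theorem provides $y\in(a,2a)$ with $y=x\Phi'(q(y))$. Put $v=q(y)$ and $I=[v-q(a),v]$. For $t\ge a$ and $\eta=v-q(t)\in I$, we have the identity
\[
-Q(t)=\log L(v)-vt+\eta(t-y)-\int_y^t\bigl(q(s)-q(t)\bigr)\dd s .
\]
Together with (A1) and \eqref{quad}, this gives, uniformly in $t\ge a$,
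\begin{equation}\label{env}
\Fb(t\vee a)\le(c+o(1))\,L(v)\,\e^{-(\alpha+v)t}\sup_{\eta\in I}\e^{\eta(t-y)-\eta^2/(2\kappa)} .
\end{equation}
The bound extends to $t<a$, since for $\eta=v-q(a)$ the right-hand side decreases in $t$.

By Lemma~\ref{key}, uniformly in $\eta\in I$,
\begin{equation}\label{transf}
\int\e^{-(\alpha+v-\eta)t}\,\nu_x^\tau(\dd t)=(N_{ij}\omega+o(1))\,\e^{-x\Phi(v-\eta)} .
\end{equation}
Let $Y$ have law proportional to $\e^{-(\alpha+v)t}\nu_x^\tau(\dd t)$. By \eqref{transf}, the choice of $y$, and \eqref{Phi},
\[
\log\Exp\e^{\eta(Y-y)}=o(1)-x\bigl[\Phi(v-\eta)-\Phi(v)+\eta\Phi'(v)\bigr]=o(1)\,(1+\eta^2/\kappa)
\]
uniformly on $I$. Lemma~\ref{swap} thus applies to $\sqrt\kappa\,(Y-y)$ and the interval $I/\sqrt\kappa$. Integrating \eqref{env} yields
\[
\int\Fb(t\vee a)\,\nu_x^\tau(\dd t)\le(N_{ij}\omega c+o(1))\,L(v)\,\e^{-x\Phi(v)} .
\]
Finally, $\theta=\Phi(v)$ lies in $(\gamma,\tau]$, and $v=u^\tau(\theta)-\alpha\le U(\theta)-\alpha$ by Lemma~\ref{trunc}. Hence $L(v)\e^{-x\Phi(v)}\le H(x)$. In view of \eqref{central} and Step~3, the upper bound follows.
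\end{proof}

\begin{remark}\label{light}
Classes with sufficiently light tails need no regularity. Suppose that class $j$ satisfies (A1)--(A3) with $c_j>0$, and that $\e^{\alpha_ks}\Fb_k(s)=o(\e^{-Q_j(rs)})$ for some $r>b_k/b_j$. Then class $k$ satisfies (A1)--(A3) with $c_k=0$ and $Q_k(s)=Q_j(rs)$. Since $L_k(v)=L_j(v/r)$, Lemma~\ref{U} gives $H_k\le H_j$ for large $x$. Class $k$ therefore drops out of \eqref{new}.

The case $\gamma>0$ does occur. Let every class have the tail $\e^{-\alpha s-s^\delta}$, with $\alpha>0$ and $0<\delta<1$, and let $\varphi_1'(\alpha)\rho(\bL)<1$. All $\alpha_j\le\alpha$, so $\rho^*<1$. By Lemma~\ref{basic}, some $\alpha_j$ equals $\alpha$. The classes with $\alpha_k<\alpha$ drop out as above, and \eqref{new} holds.
\end{remark}

\subsection{Explicit forms}

Under Conditions (A) and (B), all derivatives $\varphi_k^{(n)}(\alpha_k)$ are finite. Equation \eqref{kendall} with $\theta=\gamma+t$ then has a unique formal power series solution $u_j=\alpha_j+W_j(t)$ with $W_j(0)=0$. It begins
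\[
W_j(t)=b_jt+\tfrac12V_jt^2+\cdots,\qquad (V_j)_j=(\bI-\bL\bD)^{-1}\bL\bigl(\varphi_k''(\alpha_k)b_k^2\bigr)_k .
\]
All $V_j$ are positive. When $\gamma=0$, we have $V_j=\operatorname{Var}A_j(1)=\sum_k\lambda_{jk}\Exp B_k^2$.

\begin{proposition}\label{expl}
Assume $\rho^*<1$ and {\rm(A)}, and put $y=x/b_j$.

{\rm(i)} If $sq_j(s)$ is bounded, then $H_j(x)\sim\e^{-\gamma x-Q_j(y)}$.

{\rm(ii)} Under {\rm(B)},
\[
\log H_j(x)=-\gamma x-Q_j(y)+\frac{V_j}{2b_j^2}\,yq_j(y)^2+O\bigl(yq_j(y)^3\bigr).
\]

{\rm(iii)} Under {\rm(B)}, if $Q_j(s)=\varrho s^\delta$ for large $s$, with $0<\delta<1$, then
\[
H_j(x)\sim\exp\Bigl\{-\gamma x-\sum_{1\le n\le1/(1-\delta)}a_{j,n}\,x^{1-n(1-\delta)}\Bigr\},
\]
where the coefficients are defined by the formal identity
\[
t+\frac{1-\delta}{\delta}\,\frac{W_j(t)}{W_j'(t)}=\sum_{n\ge1}a_{j,n}\Bigl(\frac{W_j(t)W_j'(t)^{\delta-1}}{\varrho\delta}\Bigr)^n .
\]
In particular, $a_{j,1}=\varrho b_j^{-\delta}$ and $a_{j,2}=-\delta^2a_{j,1}^2V_j/(2b_j)$.
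\end{proposition}

\begin{proof}
Drop the index $j$ and put $\chi(v)=v-b(\Theta(v)-\gamma)$. Then $\chi(v)=o(v)$, and $\chi$ is Lipschitz with constant $0.1$ by \eqref{small}. Substituting $\theta=\Theta(q(s))$ in \eqref{H} gives, for a fixed large $s_0$ and all large $x$,
\begin{equation}\label{var}
\log H(x)+\gamma x+Q(y)=\sup_{s\ge s_0}\Bigl\{y\chi(q(s))-\int_y^s\bigl(q(t)-q(s)\bigr)\dd t\Bigr\}.
\end{equation}
The integral equals $\int_y^s(t-y)|q'(t)|\,\dd t$, which is nonnegative. As $s$ moves away from $[y/2,2y]$, it grows at least as fast as the first term can. We may therefore restrict $s$ to $[y/2,2y]$, where $q(s)\le Cq(y)$ by (A2). The supremum is then $o(yq(y))$, which proves (i).

Now assume (B). With $\ell=p_k^{-1}(v)\ge1/v$, we have
\[
\Psi_k(\alpha_k+v)=1+(\alpha_k+v)\int_0^\ell\e^{vs}\e^{\alpha_ks}\Fb_k(s)\,\dd s .
\]
Replacing $\e^{vs}$ by its Taylor polynomial of degree $n$ changes the integral by at most $Cv^{n+1}\int s^{n+1}g_k(s)\,\dd s$. Extending the resulting integrals to infinity costs a further $O(v^{n+1})$. Thus $\Psi_k$ agrees with the Taylor polynomial of $\varphi_k$ at $\alpha_k$ up to $O(v^{n+1})$. With these polynomials in place of the $\Psi_k$, the system \eqref{Ueq} has an analytic solution by the implicit function theorem. Subtracting the two systems and inverting a matrix close to $\bI-\bL\bD$ gives
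\begin{equation}\label{taylor}
U(\gamma+t)-\alpha=W^{[n]}(t)+O(t^{n+1}),
\end{equation}
where $W^{[n]}$ is $W$ cut off at degree $n$. In particular, $\chi(v)=Vv^2/(2b^2)+O(v^3)$. With $d=|q(s)-q(y)|$, it follows from \eqref{quad} and (A2) that the expression in braces in \eqref{var} is at most
\[
\frac{V}{2b^2}\,yq(y)^2+Cyq(y)d-\frac{yd^2}{Cq(y)}+Cyq(y)^3 .
\]
The two terms involving $d$ sum to at most $Cyq(y)^3$. The choice $s=y$ gives the matching lower bound, and (ii) follows.

In (iii), $\log L(v)$ is a negative multiple of $v^{-\delta/(1-\delta)}$ for small $v$. For $n>1/(1-\delta)$, replacing $U(\gamma+t)-\alpha$ by $w(t)=W^{[n]}(t)$ changes $\log L$ by $o(1)$ as $t\to0$, by \eqref{taylor}. So it suffices to maximize $-tx+\log L(w(t))$. The maximum is attained at an interior point $t=t(x)\to0$. There $x=sw'(t)$, where $q(s)=w(t)$. Equivalently,
\[
w(t)w'(t)^{\delta-1}=\varrho\delta x^{\delta-1},
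\]
and the maximum equals $-x\bigl[t+\frac{1-\delta}{\delta}w(t)/w'(t)\bigr]$. The left side of the last display is analytic at $0$ with nonzero derivative. Inverting it, and discarding the terms that vanish as $x\to\infty$, proves (iii).
\end{proof}

We can now return to formula \eqref{old}. Part (i) below is the theorem of \cite{EAH}. Part (ii) proves their conjecture, and its converse, for smooth tails.

\begin{corollary}\label{conj}
Assume \eqref{ref} with some $c_j>0$.

{\rm(i)} If $F$ is regularly varying with finite mean, then \eqref{old} holds.

{\rm(ii)} Suppose that $\Fb\sim\e^{-Q}$, where $Q$ is concave and $C^2$, has derivative $q>0$, and satisfies {\rm(A2)} and {\rm(B)}. Then \eqref{old} holds if and only if $F$ is square root insensitive. If $xq(x)^2\to\infty$, then $\Prob(B_i>x)/\Fb(x)\to\infty$.
\end{corollary}

\begin{proof}
Here $\gamma=0$. Take $Q_j(s)=Q(b_js)$, with $Q$ chosen as in Example~\ref{ex}(a) in case (i). Part (i) then follows from Theorem~\ref{main} and Proposition~\ref{expl}(i). In case (ii), Proposition~\ref{expl}(ii) gives
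\[
H_j(x)\sim\Fb(x)\exp\bigl\{\bigl(V_j/(2b_j)+o(1)\bigr)\,xq(x)^2\bigr\}.
\]
The two bounds of Theorem~\ref{main} show that \eqref{old} is equivalent to $xq(x)^2\to0$, and the lower bound gives the last assertion. By (A2), $Q(x)-Q(x-\sqrt x)$ has the same order as $\sqrt x\,q(x)$. So $xq(x)^2\to0$ is equivalent to square root insensitivity.
\end{proof}

\begin{example}
Let $K=2$ and $\lambda_{2k}=2\lambda_{1k}>0$ for $k=1,2$. Then $b_2=2b_1-1$ and $V_2=2V_1$, so $V_2/b_2>V_1/b_1$. For heavy tails the $b_j$ depend only on the rates and the means. We may thus choose service times with
\[
\Fb_1(x/b_1)\sim\e^{-x^\delta},\qquad\Fb_2(x/b_2)\sim x^{-1}\e^{-x^\delta},\qquad \tfrac12<\delta<\tfrac23 .
\]
Class 2 is negligible in the sense of \eqref{ref}. Yet Theorem~\ref{main} and Proposition~\ref{expl}(ii), applied with each class's own tail, give
\[
\Prob(B_i>x)\sim N_{i2}\,x^{-1}\exp\Bigl\{-x^\delta+\frac{\delta^2V_2}{2b_2}\,x^{2\delta-1}\Bigr\}.
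\]
The tail comes entirely from class 2, because the work generated during its service is more variable.
\end{example}

\subsection{Busy period asymptotics when $\rho^*=1$}

In this case $\gamma>0$, and Condition (A) is not needed. Let $\bv$ and $\bh$ be positive left and right Perron eigenvectors of $\bL\bD$, normalized by $\bv^\top\be=\bv^\top\bh=1$. Put
\[
\Sigma=\sum_{k=1}^Kv_kh_k^2\,\varphi_k''(\alpha_k)/D_k .
\]
We first find a square root singularity, as Drmota~\cite{Dr} does for analytic systems. We then invert the transform by the smoothing method used for local limit theorems (see Breiman~\cite[Chapter 10]{Br}).

\begin{theorem}\label{cramer}
Assume that $\rho^*=1$ and that $\varphi_k''(\alpha_k)<\infty$ for all $k$. Assume also that there is no $d>0$ such that all $F_k$ are concentrated on $d\mathbb Z$. Then for each $i$,
\[
\Prob(B_i>x)\sim\frac{D_ih_i}{\gamma\sqrt{2\pi\Sigma}}\ x^{-3/2}\e^{-\gamma x}.
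\]
\end{theorem}

\begin{proof}
For $\re z\ge0$, put
\[
w_j(z)=\alpha_j-u_j(\gamma-z)=z+\int(1-\e^{-zy})\e^{\gamma y}\,\Pi_j(\dd y).
\]
This function is continuous, is analytic for $\re z>0$, and satisfies $\re w_j\ge\re z$. Equation \eqref{kendall} remains valid for these complex arguments. Taylor's formula gives, as $z\to0$,
\[
(\bI-\bL\bD)\bw=z\be-\tfrac12\bL\bigl(\varphi_k''(\alpha_k)w_k^2\bigr)_k+o(|\bw|^2).
\]
Multiplying by $\bv^\top$, and using $(\bv^\top\bL)_k=v_k/D_k$, we get
\[
z=\tfrac12\sum_kv_k\varphi_k''(\alpha_k)w_k^2/D_k+o(|\bw|^2).
\]
Hence $(\bI-\bL\bD)\bw=O(|\bw|^2)$. The eigenvalue $1$ is simple, so $\bw=\zeta\bh+O(|\bw|^2)$ with $\zeta=\bv^\top\bw$. Thus $z\sim\Sigma\zeta^2/2$. As $\re\zeta\ge0$, we obtain $\zeta\sim\sqrt{2z/\Sigma}$ with the principal root.

Let $\bJ(z)=\bL\diag(\varphi_k'(\alpha_k-w_k(z)))$. We claim that $\re\bw(z)\ne\mathbf 0$ for $z\ne0$. Otherwise $z=\ii t$, and every $B_k$ lies a.s.\ in $(2\pi/|t|)\mathbb Z$. Given $S_k$, the event $B_k=S_k$ has positive probability. So every $S_k$ would lie in that lattice, which is excluded. Strict monotonicity of the Perron root now shows that $\rho(\bJ(z))<1$ for $z\ne0$.

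Near $0$, we have $\bJ(z)=\bL\bD-\zeta\bL\diag(\varphi_k''(\alpha_k)h_k)+o(|\zeta|)$. The simple eigenvalue $1$ therefore moves to $1-\Sigma\zeta+o(|\zeta|)$, and
\[
(\bI-\bJ(z))^{-1}=\frac{\bh\bv^\top+o(1)}{\sqrt{2\Sigma z}} .
\]
For $\re z>0$, differentiation of \eqref{kendall} gives
\[
\bw'=(\bI-\bJ)^{-1}\be,\qquad
\bw''=-(\bI-\bJ)^{-1}\bL\bigl(\varphi_k''(\alpha_k-w_k)(w_k')^2\bigr)_k .
\]
The measure $\mu(\dd y)=y\e^{\gamma y}\Prob(B_i\in\dd y)$ has Laplace transform $f=\varphi_i'(\alpha_i-w_i)w_i'$. We conclude that $f$ and $f'$ extend continuously to $\{\re z\ge0\}\setminus\{0\}$, and that as $z\to0$,
\begin{equation}\label{sing}
f(z)\sim cz^{-1/2},\qquad f'(z)=O(|z|^{-3/2}),\qquad c=D_ih_i/\sqrt{2\Sigma}.
\end{equation}

Let $\psi(y)=(1-\cos y)/(\pi y^2)$, the density with characteristic function $(1-|t|)^+$. Apply Fourier inversion against $\e^{-\epsilon y}\mu(\dd y)$ and let $\epsilon\downarrow0$. This is justified by \eqref{sing} and the boundedness of $y\mapsto y\psi(x-y)$. For real $\eta$, we obtain
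\[
\int\e^{\ii\eta(x-y)}\psi(x-y)\,\mu(\dd y)=\frac1{2\pi}\int\e^{\ii tx}(1-|t-\eta|)^+f(\ii t)\,\dd t .
\]
Integration by parts and \eqref{sing} show that the range $|t|>T/x$ contributes $O((Tx)^{-1/2})$ for $x\ge T\ge1$. After multiplication by $\sqrt x$, the contribution of $|t|\le T/x$ tends to
\[
(1-|\eta|)^+\,\frac c{2\pi}\int_{-T}^T\e^{\ii s}(\ii s)^{-1/2}\,\dd s .
\]
As $T\to\infty$, this converges to $(1-|\eta|)^+c/\sqrt\pi$. By the continuity theorem, the finite measures $\sqrt x\,\psi(y)\mu(x+\dd y)$ converge weakly to $(c/\sqrt\pi)\psi(y)\,\dd y$. Since $\psi$ is positive on $[0,1]$, it follows that $\sqrt x\,\mu(x,x+d]\to cd/\sqrt\pi$ for $0<d\le1$.

Finally, split $\Prob(B_i>x)=\int_{(x,\infty)}y^{-1}\e^{-\gamma y}\mu(\dd y)$ into intervals of length $d$. Letting $x\to\infty$ by dominated convergence, and then $d\downarrow0$, gives $x^{3/2}\e^{\gamma x}\Prob(B_i>x)\to c/(\gamma\sqrt\pi)$.
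\end{proof}

\section{Conclusion}\label{s6}

The busy period tail of this multiclass queue is governed by the spectral radius $\rho^*$ of a tilted offspring matrix. Firstly, when $\rho^*<1$ and Condition~(A) holds, Theorem~\ref{main} gives one formula for regularly varying, lognormal, Weibull and nearly exponential tails, and for their exponentially damped versions. Secondly, under Condition~(B), square root insensitivity is exactly what is needed for the formula of \cite{EAH}. Beyond that threshold, the variability of the work generated by each class helps to decide which class dominates. Thirdly, when $\rho^*=1$, Theorem~\ref{cramer} gives exact asymptotics for non-lattice service times with finite tilted second moments.

We have not treated irregular tails outside Condition~(A), nor the case $\rho^*=1$ with lattice service times or an infinite tilted second moment. Renewal arrivals, for which the branching structure used here is lost, are a further subject for future work.

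\end{document}
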